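# Lazy Random Truncation and the Sample Complexity of Monte Carlo Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning, optimal stopping and value-of-information analysis all require evaluating alternating maxima and conditional expectations from simulations. When the state space is unrestricted, the Monte Carlo cost $\varepsilon^{-2}$ for accuracy $\varepsilon$ is known only under smoothness or margin assumptions. We determine the cost without them. For a fixed horizon $H$ and a fixed number of actions, the minimax number of simulator calls is $\Theta(\varepsilon^{-2}\log^{H-1}(1/\varepsilon))$. Our algorithm randomly truncates a telescoping series of action values and changes its candidate action so rarely that few terms are nonzero. This halves the logarithmic exponent of multilevel Monte Carlo. The lower bound holds for all adaptive planners. We also show that the exponent of $1/\varepsilon$ in discounted planning exceeds $2$ for every discount factor, and that nested expectations with arbitrary Lipschitz maps in place of the maxima cost $\Theta(\varepsilon^{-2}\log^{2(H-1)}(1/\varepsilon))$.

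## 1 Introduction

Many sequential decision problems reduce to the recursion

$$
Q_h(s,a)=\mathbf E\big[r+V_{h-1}(s')\mid s,a\big],\qquad V_h(s)=\max_{a\in[A]}Q_h(s,a),\qquad V_0=0, \tag{1}
$$

where the reward $r$ and the next state $s'$ are available only through a simulator. Examples include online planning in Markov decision processes (MDPs) [12], optimal stopping [2] and the expected value of partial information [6]. The state space may be so large that no state is seen twice. Each expectation must then be estimated from its own samples, and each maximum turns sampling noise into bias.

Sparse sampling, due to Kearns, Mansour and Ng [12], controls the bias with about $\varepsilon^{-2}$ successors per state and action. It costs about $\varepsilon^{-2H}$ at horizon $H$. Multilevel Monte Carlo [5] is far cheaper. For repeatedly nested expectations, Syed and Wang [17] obtain cost $O(\varepsilon^{-2})$ with smooth nonlinearities and $O(\varepsilon^{-2-\delta})$, for any $\delta>0$, with Lipschitz ones such as the maximum. Related recursions appear in [1, 16]. Iterating the standard multilevel bound gives $O(\varepsilon^{-2}\log^{2(H-1)}(1/\varepsilon))$, which we take as the state of the art.

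For maxima, the rate $\varepsilon^{-2}$ is known under margin conditions that make near-ties between actions rare [6, 18]. To our knowledge it has been open whether these conditions are needed, and no lower bound growing faster than $\varepsilon^{-2}$ at a fixed horizon was known.

**Contribution.** We show that the minimax cost of (1) is

$$
\frac{A^H}{\varepsilon^2}\Big(1+\frac{\log(1/\varepsilon)}{H}\Big)^{H-1},
$$

up to a factor $(C\log^4A)^H$ that does not depend on $\varepsilon$. Hence the Monte Carlo rate is unattainable from $H=2$ on, and the multilevel rate is not optimal either.

Our estimator truncates a series at a random level and reweights the surviving terms. This technique is due to McLeish [14] and Rhee and Glynn [15]; truncation laws that trade variance against expected cost are derived in [15, 9]. The new element is the series. Its terms compare successive candidate actions and vanish unless the candidate changes. As in lazy online learning [11], randomization keeps the changes rare, and as in [2, 10], actions are selected and evaluated on separate samples.

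The lower bound hides a near-tie at one of many scales in every state. Like Lee and Valiant's analysis of mixtures of coins [13], it compares the information gained from one successor with the calls spent on it. We introduce a second-order form of this comparison that passes from one stage to the next, so that the logarithms multiply.

## 2 Preliminaries

We write $\log$ for the base-two logarithm. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Planning with a simulator

An instance is an MDP with an arbitrary state space, $A\ge2$ actions, rewards in $[0,1]$ and an initial state $s_0$. A *call* names an action and either $s_0$ or a previously returned state. It returns an independent draw of $(r,s')$. A planner may choose its calls adaptively and at random.

The planner must output a number within $\varepsilon$ of $V_H(s_0)$ and an action $a$ with $Q_H(s_0,a)\ge V_H(s_0)-\varepsilon$. Let $N(\varepsilon,A,H)$ be the least worst-case number of calls with which a planner succeeds with probability at least $2/3$ on every instance.

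### 2.2 Samplers and random truncation

Let $\sigma>0$ and let $w$ be a nondecreasing function. A *$(\sigma,w)$-sampler* for a number $q$ produces, for any $j\ge0$, independent copies of a variable $X_j$ with

$$
|\mathbf EX_j-q|\le\delta_j:=\sigma2^{-j},\qquad \mathbf EX_j^2\le\sigma^2,
$$

using at most $w(j)$ calls per copy in expectation. These conditions imply $|q|\le\sigma$. We use two standard tools.

**Lemma 1.** *Let $D_1,\dots,D_k$ be square-integrable. Let $J\in\{0,\dots,k\}$ be independent of them, with $\Pr(J\ge j)=4^{-j}$ for $j\le k$. Then $\sum_{j=1}^J4^jD_j$ has mean $\sum_{j=1}^k\mathbf ED_j$ and second moment at most $3\sum_{j=1}^k4^j\,\mathbf ED_j^2$.*

Given $(\sigma,w)$-samplers $X_j(a)$ for $Q(1),\dots,Q(A)$ and an integer $m\ge1$, put $\nu=m+1+\lceil\log A\rceil$. Let $q_{j,m}(a)$ be the median of $2\nu-1$ averages, each of $4^j$ fresh copies of $X_j(a)$.

**Lemma 2.** *The error $e_{j,m}=\max_a|q_{j,m}(a)-Q(a)|/\delta_j$ satisfies $\Pr(e_{j,m}>u)\le(8/u^2)^{m+1}$ for all $u\ge4$.*

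All proofs are in the appendix.

## 3 Lazy estimators of optimal values

### 3.1 A lazy estimator of the maximum

Our task is to convert samplers for $Q(1),\dots,Q(A)$ into a sampler for $V=\max_aQ(a)$.

**Eager differences.** The multilevel method takes $D_j$ to be the difference of two empirical maxima, based on $4^j$ and $4^{j-1}$ samples. At a tie, $\mathbf ED_j^2$ is of order $4^{-j}$ at every level. Each of the $k\approx\log(1/\varepsilon)$ levels then adds a constant to the variance and a constant to the expected number of samples. The product of the two grows as $k^2$.

**Lazy differences.** Tied actions are equally good, so there is no reason to move between them. We keep the current action unless a sequence of increasingly reliable tests all reject it.

> **Algorithm 1.** Lazy estimator $Y_k$
>
> 1. Order the actions uniformly at random and let $a_0$ be the first. Draw $J$ as in Lemma 1.
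> 2. For $j=1,\dots,J$, with $n_j=\lceil\sqrt{k-j+1}\,\rceil$:
>    - For $m=1,\dots,n_j$, compute $B_{j,m}=\{a:q_{j,m}(a)\ge\max_{a'}q_{j,m}(a')-10\delta_j\}$. As soon as $a_{j-1}\in B_{j,m}$, set $a_j=a_{j-1}$ and $D_j=0$, and go to the next $j$.
>    - If this never happens, *switch*. Let $a_j$ be the first action of $B_{j,n_j}$, and let $D_j$ be the average of $4^j$ fresh copies of $X_k(a_j)-X_k(a_{j-1})$.
> 3. Draw a fresh $X_k(a_0)$ and return $Y_k=X_k(a_0)+\sum_{j=1}^J4^jD_j$.

The expected number of switches is $O(\log A)$ for every $k$, which removes the factor $k$ from the variance. A good action usually passes an early test, so the long tests are seldom paid for.

**Lemma 3.** *Given $(\sigma,w)$-samplers for nonnegative numbers $Q(1),\dots,Q(A)$, the variables $Y_k$ form a $(\kappa\sigma,\Gamma W)$-sampler for $\max_aQ(a)$, where*

$$
W(k)=\sum_{j=0}^kw(j),\qquad \kappa=C\sqrt{\log A}\ge1,\qquad \Gamma=CA\log^2A\ge1 .
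$$

### 3.2 Main result: the optimal number of simulator calls

Applying Lemma 3 at every stage gives a planner with the optimal dependence on $\varepsilon$.

**Theorem 4.** *For all $A\ge2$, $H\ge1$ and $0<\varepsilon\le1/32$,*

$$
\frac{(cA)^H}{\varepsilon^2}\Big(1+\frac{\log(1/\varepsilon)}H\Big)^{H-1}\le N(\varepsilon,A,H)\le\frac{(CA\log^4A)^H}{\varepsilon^2}\Big(1+\frac{\log(1/\varepsilon)}H\Big)^{H-1}.
$$

*The lower bound also holds if only the value, or only the action, is required.*

For fixed $A$ and $H$, both sides are of order $\varepsilon^{-2}\log^{H-1}(1/\varepsilon)$.

## 4 Hard planning instances

In this section states are *opaque*: each returned state receives a new name that carries no information. Appendix A.1 shows that this loses no generality. All instances are finite.

### 4.1 Hard families

A *source* is a state–action pair together with everything reachable from it. Its value is the $Q$-value of the pair. A *history* $\eta$ is a list of calls and their answers, and its likelihood is the probability of those answers given those calls. A *strategy* is an adaptive rule that makes a bounded, possibly random, number $\tau$ of calls. Inside expectations, functions of the history are evaluated when the strategy stops.

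**Definition 1.** Let $(S_\theta)_{|\theta|\le R}$ be sources with the same possible histories and with likelihoods $\lambda_\theta$. The family is *$(K,R)$-hard* if, for each $\theta$, there are functions $M_\theta$ and $Z_\theta$ of the history with the following properties. The function $Z_\theta$ starts at $0$ and never decreases, and whenever $|\theta+t|\le R$:

- **(H1)** One call multiplies $\lambda_{\theta+t}/\lambda_\theta$ by at most $3$.
- **(H2)** $M_\theta^2\le Z_\theta$ and $|\ln(\lambda_{\theta+t}/\lambda_\theta)-tM_\theta|\le t^2Z_\theta$.
- **(H3)** $\mathbf E_\theta Z_\theta\le\mathbf E_\theta\tau/K$ for every strategy.

The family is *calibrated* if $S_\theta$ has value $v+\theta$ for some constant $v$.

Informally, $K$ calls to such a source reveal no more about $\theta$ than one coin toss. The next lemma builds hard families from mixtures.

**Lemma 5.** *Let $T_\xi$ be states with the same possible histories, indexed by a hidden label $\xi$ with a finitely supported prior $\pi$. Let $g(\xi)$ satisfy $\mathbf E_\pi g=0$ and $|g|\le1/(5R)$. Suppose that, for every strategy probing a single state $T_\xi$, the posterior mean $G(\eta)=\mathbf E_\pi[g\mid\eta]$ satisfies $\mathbf E_\pi G^2\le\mathbf E_\pi\tau/K$.*

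*Let $S_\theta$ return reward $0$ and the state $T_\xi$, with $\xi$ drawn afresh from $(1+\theta g)\pi$. Then $(S_\theta)$ is $(K/24,R)$-hard. Moreover, terminal Bernoulli rewards with mean $1/2+\theta$ form a calibrated $(1/50,1/10)$-hard family.*

### 4.2 Amplification by one decision stage

**Lemma 6.** *There is an absolute constant $c_0>0$ with the following property. For every integer $L\ge1$, a calibrated $(K,R)$-hard family of horizon $h$ yields a calibrated $(c_0ALK,\ 2^{-L}R/20)$-hard family of horizon $h+1$.*

In the construction, half of the successor states have all actions tied. In the other half, one action is raised or lowered at one of $L$ scales. The random sign cancels the first-order evidence, so a planner must pay separately to examine each scale.

The last lemma converts hardness into a bound on testing.

**Lemma 7.** *Take $n$ independent sources from a $(K,R)$-hard family, and let $0<t\le R$. Fix a strategy that makes at most $N$ calls. Let $P_0$ be the law of its history and internal randomness when all parameters are $0$. Let $P_i$ be that law when the $i$-th parameter is changed to $t$. Then $\sum_{i=1}^n\mathrm{TV}(P_0,P_i)^2\le4t^2N/K$.*

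## 5 Applications

### 5.1 Optimal stopping

Consider a Markov process with payoffs in $[0,1]$ and exercise dates $0,\dots,H$, which can be simulated forward from any state already seen.

**Theorem 8.** *For fixed $H$, the minimax number of calls for estimating the optimal stopping value within $\varepsilon$, with probability $2/3$, is $\Theta(\varepsilon^{-2}\log^{H-1}(1/\varepsilon))$.*

Thus the margin condition behind the $\varepsilon^{-2}$ rate of [18] cannot simply be dropped.

### 5.2 Discounted planning

Let $N_\gamma(\varepsilon,A)$ be the analogue of $N(\varepsilon,A,H)$ for an infinite horizon with discount factor $\gamma$. Cost $\varepsilon^{-2+o(1)}$ suffices for open-loop planning when $\gamma^2A\le1$ [3]. Bounds for closed-loop planning with finitely many successors per action are given in [4, 8]. Without a limit on the successors, the exponent $2$ is never attainable.

**Theorem 9.** *For all $\gamma\in(0,1)$, $A\ge2$ and $0<\varepsilon\le1/32$, we have $N_\gamma(\varepsilon,A)\ge c\,\varepsilon^{-2-c\gamma^2}$. If $\gamma^2A\log^3A\le c$, then also $N_\gamma(\varepsilon,A)\le CA\log A\cdot\varepsilon^{-2-C\gamma^2A\log^3A}$.*

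For fixed $A$ and small $\gamma$, the optimal exponent is therefore $2+\Theta(\gamma^2)$.

### 5.3 Repeatedly nested expectations

Now let each state have a single action, and consider the nested expectations studied in [7, 17]:

$$
Q_1(s)=\mathbf E[r\mid s],\qquad Q_{h+1}(s)=\mathbf E\big[f_h(s',Q_h(s'))\mid s\big].
$$

The maps $f_h(s',\cdot):\mathbb R\to[0,1]$ are known and $1$-Lipschitz.

**Theorem 10.** *For fixed $H$, in the worst case over simulators and maps $f_h$, estimating $Q_H(s_0)$ within $\varepsilon$ with probability $2/3$ takes $\Theta(\varepsilon^{-2}\log^{2(H-1)}(1/\varepsilon))$ calls.*

The upper bound here is the standard multilevel one, and our contribution is the lower bound. It shows that the saving in Theorem 4 cannot be obtained from Lipschitz continuity alone.

## 6 Conclusion

Each decision stage after the first multiplies the cost of Monte Carlo planning by one logarithm, while a general Lipschitz stage multiplies it by two. Our bounds leave a factor $(C\log^4A)^H$ undetermined. They also leave open the exact exponent of discounted planning at a given $\gamma$.

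## A Proof of theorems

Throughout, $\ell=\log(1/\varepsilon)$.

### A.1 Proof of Theorem 4: optimal number of calls

**Upper bound.** We build a $(\sigma_h,w_h)$-sampler for every $Q_h(s,a)$. The reward itself gives $\sigma_1=1$ and $w_1\equiv1$.

For $Q_{h+1}(s,a)$, make one call to obtain $(r,s')$, and return $r+Y_k$, where $Y_k$ is the sampler of Lemma 3 for $V_h(s')$. The bias is at most $\kappa\sigma_h2^{-k}$, the $L^2$ norm is at most $1+\kappa\sigma_h$, and the expected cost is at most $1+\Gamma\sum_{j\le k}w_h(j)$. By induction we may take

$$
\sigma_h=(2\kappa)^{h-1},\qquad w_h(k)=(2\Gamma)^{h-1}\binom{k+h-1}{h-1}.
$$

At $s_0$, compute $q_{k,2}$ with $k=\lceil\log(8\sigma_H/\varepsilon)\rceil$, and output its maximum and a maximizer. By Lemma 2, with probability at least $7/8$ all its errors are at most $4\sigma_H2^{-k}\le\varepsilon/2$. Both outputs are then correct.

The expected cost is at most $CA\log A\cdot\sigma_H^2\varepsilon^{-2}w_H(k)$. For $H\ge2$ we have $k\le\ell+4+(H-1)\log(2\kappa)$, so

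$$
\binom{k+H-1}{H-1}\le\Big(e+\frac{ek}{H-1}\Big)^{H-1}\le\big(C\log A\cdot(1+\ell/H)\big)^{H-1}.
$$

Since $\kappa^2\Gamma=CA\log^3A$, the expected cost has the claimed form. Aborting at eight times this bound adds at most $1/8$ to the failure probability.

**Reduction to opaque states.** Take a finite collection of instances on a common finite state set, and a planner that makes at most $N$ calls. Replace each state other than $s_0$ by $n'$ copies, and let each transition choose a uniformly random copy. Name the copies by a uniformly random bijection onto a fixed set. All values are unchanged.

Some copy is drawn twice with probability at most $N^2/n'$. Until then, the names are distinct, uniformly random and independent of the rewards, so an opaque-state planner can generate them itself. For large $n'$, this planner succeeds with probability at least $0.6$ on every instance of the collection. It suffices to bound such planners.

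**Lower bound.** Start from the Bernoulli family and apply Lemma 6 a total of $H-1$ times. This gives a calibrated $(K_H,R_H)$-hard family with

$$
K_H=\tfrac1{50}(c_0AL)^{H-1},\qquad R_H=\tfrac1{10}\big(2^{-L}/20\big)^{H-1}\ge3\cdot2^{-(L+5)H}.
$$

Suppose $3\varepsilon\le R_H$. Use one source for each action at $s_0$, and consider the instances of Lemma 7 with $n=A$ and $t=3\varepsilon$.

The optimal values under $P_0$ and $P_i$ differ by $3\varepsilon$. A successful value estimator therefore forces $\mathrm{TV}(P_0,P_i)\ge0.2$ for all $i$.

Under $P_i$, only action $i$ is $\varepsilon$-optimal. Under $P_0$, at least half of the actions are output with probability at most $1/2$. A successful action selector therefore forces $\mathrm{TV}(P_0,P_i)\ge0.1$ for at least half of the indices $i$.

In both cases Lemma 7 gives

$$
N\ge cA\,(c_0AL)^{H-1}\varepsilon^{-2}\qquad\text{whenever }\varepsilon\le2^{-(L+5)H}. \tag{2}
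$$

If $\ell/H\ge6$, take $L=\lfloor\ell/H\rfloor-5$. Then $L\ge(1+\ell/H)/8$, and the claim follows.

If $\ell/H<6$, use a deterministic $A$-ary tree whose $n=A^H$ final state–action pairs are Bernoulli sources. Since $3\varepsilon\le1/10$, Lemma 7 applies. At least half of these sources lie below root actions that are output with probability at most $1/2$ under $P_0$. The same argument gives $N\ge cA^H\varepsilon^{-2}$, which suffices because $(1+\ell/H)^{H-1}\le7^H$. ∎

### A.2 Proof of Theorem 8: optimal stopping

Optimal stopping is an instance of (1) with the two actions *stop* and *continue*, where continuing at date $H-1$ earns the payoff of date $H$. Theorem 4 gives the upper bound.

For the lower bound, modify the states in the proof of Lemma 6. The perturbed action is always *continue*, and *stop* pays the known constant $v\in[0,1]$ of the calibrated family. The value of each state is unchanged. The proof applies with a single term in the sums over actions, so each stage multiplies $K$ by $cL$.

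Let the payoff at date $0$ be zero, and take $L=\lfloor\ell/H\rfloor-5$. Lemma 7 with $n=1$ and $t=3\varepsilon$ gives $N\ge c(cL)^{H-1}\varepsilon^{-2}$. ∎

### A.3 Proof of Theorem 9: discounted planning

**Lower bound.** The instances behind (2) pay rewards only at step $H$, so discounting multiplies all values at $s_0$ by $\gamma^{H-1}$. Take

$$
L=\lceil1/(c_0\gamma^2)\rceil,\qquad H=\Big\lfloor\frac{\ell}{L+5+\log(1/\gamma)}\Big\rfloor\ge c\gamma^2\ell-1.
$$

If $H\ge1$, then (2) applies at accuracy $\varepsilon\gamma^{-(H-1)}$. It gives $N_\gamma\ge c(c_0AL\gamma^2)^{H-1}\varepsilon^{-2}\ge c\,2^H\varepsilon^{-2}$. If $H=0$, the same bound follows from Theorem 4 at horizon one.

**Upper bound.** Put $p=4\gamma^2\kappa^2$ and $\beta=p\Gamma$. The hypothesis ensures $\beta\le1/2$, and hence $p\le1$ and $\gamma\kappa\le1/2$. We claim that at every finite horizon, each discounted action value has a $(2,w)$-sampler with $w(k)=(1-\beta)^{-(k+1)}$.

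This holds at horizon one. For the next horizon, draw $(r,s')$. Return $r+\gamma Y_k/p$ with probability $p$, and return $r$ otherwise. The bias is at most $2\gamma\kappa2^{-k}\le2^{-k}$. The $L^2$ norm is at most $1+2\gamma\kappa/\sqrt p=2$. The expected cost is at most $1+\beta\sum_{j\le k}w(j)=w(k)$. This proves the claim.

Choose a horizon whose truncation error is at most $\varepsilon/4$, and compute $q_{k,2}$ at $s_0$ with $k=\lceil\ell\rceil+5$. With probability at least $7/8$, every infinite-horizon action value is estimated within $\varepsilon/2$. Since $(1-\beta)^{-1}\le4^\beta$, the expected cost is at most $CA\log A\cdot\varepsilon^{-2-2\beta}$. Abort as in A.1. ∎

### A.4 Proof of Theorem 10: nested expectations

**Upper bound.** Suppose $Q_h(s')$ has a $(\sigma,w)$-sampler with $\sigma\ge1$. Let $F_j$ be $f_h(s',\cdot)$ evaluated at the average of $4^j$ copies of $X_j$. It is within $\sqrt2\,\delta_j$ of $f_h(s',Q_h(s'))$ in $L^2$.

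By Lemma 1, $F_0+\sum_{j=1}^J4^j(F_j-F_{j-1})$ has mean $\mathbf EF_k\in[0,1]$ and second moment at most $C\sigma^2(k+1)$. Its expected cost is at most $(k+1)w(k)$. Averaging $k+1$ copies gives a sampler with scale $C\sigma$ and cost $(k+1)^2w(k)$. One more call draws $s'$. Iterate $H-1$ times and finish as in A.1.

**Lower bound.** Start from a calibrated $(K,R)$-hard family with values $v+\theta$, and put $t_j=R4^{-j}$ for $j\in[L]$. Let the label $\omega\in\{-1,0,1\}^L$ have independent coordinates with probabilities $1/4,1/2,1/4$. Let $T_\omega$ be the state whose only action is the source $S_{\theta(\omega)}$, and define

$$
\theta(\omega)=\sum_jt_j\omega_j,\qquad f\big(v+\theta(\omega)\big)=\frac14\sum_jt_j|\omega_j|,\qquad g(\omega)=\frac8L\sum_j\frac{2|\omega_j|-1}{t_j}.
$$

If two labels first differ at coordinate $j$, their parameters differ by at least $t_j/3$ and their $f$-values by at most $t_j/3$. Hence $f$ extends to a $1$-Lipschitz map $\mathbb R\to[0,1]$, which we use at every state of this stage. Also $\mathbf E_\pi g=0$, $\mathbf E_\pi[gf]=1$ and $|g|\le8\cdot4^L/R$.

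Lemma 11 below gives, for every $\omega$,

$$
\big|\mathbf E_\pi[\,2|\omega_j|-1\mid\eta,(\omega_i)_{i\ne j}]\big|\le C\min\{1,t_j^2Z_{\theta(\omega)}(\eta)\}.
$$

Summing two geometric series shows that $\sum_j\min\{1/t_j,\,t_jz\}\le3\sqrt z$ for $z\ge0$. Therefore $|G|\le(C/L)\,\mathbf E_\pi[\sqrt{Z_{\theta(\omega)}}\mid\eta]$. By Jensen's inequality and (H3),

$$
\mathbf E_\pi G^2\le C\,\mathbf E_\pi\tau/(L^2K).
$$

Lemma 5 now gives a $(cL^2K,\ 4^{-L}R/40)$-hard family. It is calibrated because $\mathbf E_\pi[gf]=1$.

Iterate $H-1$ times from the Bernoulli family with $L=\lfloor\ell/(2H)\rfloor-3$. The final range is at least $3\varepsilon$. The reduction to opaque states and Lemma 7 with $n=1$ give $N\ge c(cL^2)^{H-1}\varepsilon^{-2}$. ∎

### A.5 Proof of lemmas

#### A.5.1 Proof of Lemma 1

The formula for the mean follows from independence. Put $d_j=2^j(\mathbf ED_j^2)^{1/2}$. The second moment equals

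$$
\sum_{i,j}4^{\min(i,j)}\,\mathbf E[D_iD_j]\le\sum_{i,j}2^{-|i-j|}d_id_j\le3\sum_jd_j^2 .\qquad∎
$$

#### A.5.2 Proof of Lemma 2

Each average has mean squared error at most $2\delta_j^2$, so it errs by more than $u\delta_j$ with probability at most $2/u^2$. The median errs by that much only if at least $\nu$ averages do, which has probability at most $(8/u^2)^\nu$. Since $8/u^2\le1/2$, the term $\lceil\log A\rceil$ in $\nu$ absorbs a union bound over the actions. ∎

#### A.5.3 Proof of Lemma 3

For the analysis, draw $q_{j,m}$ in advance for all $1\le j\le k$ and $m\le n_j$. These estimates are independent of the random order. The variables $a_j$ and $D_j$ are then defined for all $j\le k$ and are independent of $J$. Write

$$
\rho_j=\frac{V-Q(a_j)}{\delta_j},\qquad \mathrm{Opt}(x)=\{a:V-Q(a)\le x\},\qquad u_j=10+2\max_{m\le n_j}e_{j,m}.
$$

We have $\rho_0\le1$ because $0\le Q(a)\le\sigma$. For $j\ge1$, the action $a_j$ lies in some $B_{j,m}$, so $\rho_j\le u_j$. Summing Lemma 2 over $m$ gives

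$$
\Pr(u_j>u)\le Cu^{-4}\ \text{ for all }u>0,\qquad \mathbf Eu_j^3\le C. \tag{3}
$$

Lemma 2 and the definition of $B_{j,m}$ also give

$$
\Pr(e_{j,m}>4)\le2^{-m},\qquad e_{j,m}\le4\ \Longrightarrow\ B_{j,m}\supseteq\mathrm{Opt}(2\delta_j)=\mathrm{Opt}(\delta_{j-1}). \tag{4}
$$

*Step 1: the current action is rarely poor.* We show that

$$
\Phi:=\sum_{j=1}^k\mathbf E\big[\rho_j^2\,\mathbf 1\{\rho_j>1\}\big]\le C\log A. \tag{5}
$$

Let $E_j$ be the event that $e_{i,n_i}>4$ for some $1\le i\le j$. By Hölder's inequality, (3) and (4),

$$
\sum_j\mathbf E[u_j^2\mathbf 1_{E_j}]\le C\sum_j\sum_{i\le j}2^{-n_i/3}\le C\sum_{n\ge1}n\,2^{-\sqrt n/3}\le C.
$$

Outside $E_j$, the action $a_j$ was adopted as the first element of a set containing $\mathrm{Opt}(\delta_j)$. This includes the case in which no switch has occurred.

Suppose in addition that $\rho_j>1$ and $u_j\in(2^{b-1},2^b]$, where $b\ge1$ is an integer. Then $a_j$ belongs to $\mathrm{Opt}(2^b\delta_j)$ and precedes every element of $\mathrm{Opt}(\delta_j)$. Hence the first element of $\mathrm{Opt}(2^b\delta_j)$ lies outside $\mathrm{Opt}(\delta_j)$. This last event depends only on the order, so it is independent of $u_j$. Its probability is

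$$
1-\frac{|\mathrm{Opt}(\delta_j)|}{|\mathrm{Opt}(2^b\delta_j)|}\le\ln|\mathrm{Opt}(2^b\delta_j)|-\ln|\mathrm{Opt}(\delta_j)|.
$$

Summed over $j$, the right side telescopes to at most $b\ln A$. By (3), the remaining part of $\Phi$ is at most $\sum_{b\ge1}4^b\cdot C2^{-4b}\cdot b\ln A$. This proves (5).

*Step 2: switches and tests.* Let $I_j$ indicate a switch at level $j$, and let $m_j$ be the number of tests at that level. If $\rho_{j-1}\le1$, then by (4) test $m$ can reject $a_{j-1}$ only when $e_{j,m}>4$. Since $\sum_j\Pr(\rho_{j-1}>1)\le\Phi$, we obtain

$$
\sum_j\mathbf EI_j\le\Phi+\sum_j2^{-n_j}\le C\log A,\qquad \mathbf Em_j^2\le C+4(k-j+1)\Pr(\rho_{j-1}>1). \tag{6}
$$

*Step 3: bias.* Put $\mu(a)=\mathbf EX_k(a)$. Given the actions, $D_j$ has mean $\mu(a_j)-\mu(a_{j-1})$. By Lemma 1, $\mathbf EY_k=\mathbf E\mu(a_k)$. Hence $|\mathbf EY_k-V|\le\delta_k(1+\mathbf E\rho_k)\le C\delta_k$.

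*Step 4: second moment.* At a switch, $D_j$ has conditional variance at most $2\delta_j^2$. Its conditional mean is at most $\delta_j(2+\rho_j+2\rho_{j-1})$ in absolute value. Using $\rho^2\le1+\rho^2\mathbf 1\{\rho>1\}$ with (5) and (6),

$$
\sum_j4^j\,\mathbf ED_j^2\le C\sigma^2\Big(\sum_j\mathbf EI_j+\Phi\Big)\le C\sigma^2\log A.
$$

Lemma 1 then gives $\mathbf EY_k^2\le C\sigma^2\log A$.

*Step 5: cost.* The decision to draw a copy of $X_j(a)$ is made before that copy is drawn. The expected cost of these copies is therefore at most $w(j)$ times their expected number.

Level $j$ is reached with probability $4^{-j}$. Its tests use at most $CA\log A\cdot m_j^24^j$ copies of the variables $X_j(a)$, and a switch uses $2\cdot4^j$ copies of the variables $X_k(a)$. The total expected cost is at most

$$
w(k)\Big(1+2\sum_j\mathbf EI_j\Big)+CA\log A\sum_jw(j)\,\mathbf Em_j^2 .
$$

Monotonicity of $w$ gives $(k-j+1)w(j)\le W(k)$. By (6), the last sum is at most $C(1+\Phi)W(k)$. The total is therefore at most $CA\log^2A\cdot W(k)$. ∎

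#### A.5.4 Proof of Lemma 5

A history of $S_\theta$ splits into histories $\eta_i$ of the successor states. Put $G_i=G(\eta_i)$, which is $0$ until successor $i$ is probed. The labels are independent, so $\lambda_\theta=\lambda_0\prod_i(1+\theta G_i)$. Thus

$$
\frac{\lambda_{\theta+t}}{\lambda_\theta}=\prod_i(1+t\widetilde G_i),\qquad \widetilde G_i=\frac{G_i}{1+\theta G_i}.
$$

Since $|\theta G_i|\le1/5$ and $|t|\le2R$, we have $|t\widetilde G_i|\le1/2$. A call changes at most one factor, which proves (H1).

Let $M_\theta=\sum_i\widetilde G_i$, and let $Z_\theta$ be the running maximum of $M_\theta^2+\sum_i\widetilde G_i^2$. Then (H2) follows from $|\ln(1+x)-x|\le x^2$ for $|x|\le1/2$.

Under $S_\theta$, the variable $\widetilde G_i$ is the posterior mean of $g(\xi_i)/(1+\theta g(\xi_i))$ given the whole history. It is therefore a martingale started at $0$. These martingales never move at the same call, so $\mathbf E_\theta M_\theta^2=\sum_i\mathbf E_\theta\widetilde G_i^2$. Doob's inequality gives

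$$
\mathbf E_\theta Z_\theta\le8\sum_i\mathbf E_\theta\widetilde G_i^2 . \tag{7}
$$

Fix the randomness of the strategy, and the labels and internal randomness of all successors other than $i$. The $\tau_i$ calls addressed to successor $i$ or its descendants then form a strategy for a single state. Its label has density between $4/5$ and $6/5$ relative to $\pi$. Conditionally, therefore,

$$
\mathbf E_\theta\widetilde G_i^2\le\frac{25}{16}\cdot\frac65\,\mathbf E_\pi G_i^2\le\frac{15}{8}\cdot\frac{\mathbf E_\pi\tau_i}K\le\frac{3\,\mathbf E_\theta\tau_i}K .
$$

Averaging and summing over $i$ in (7) proves (H3) with constant $K/24$.

For Bernoulli rewards $r_1,r_2,\dots$, the likelihood has the same product form with $G_i=4r_i-2=\pm2$, where $G_i=0$ before the $i$-th draw. With $R=1/10$, the proofs of (H1), (H2) and (7) are unchanged. Moreover $\sum_i\widetilde G_i^2\le25\tau/4$, so $\mathbf E_\theta Z_\theta\le50\,\mathbf E_\theta\tau$. ∎

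#### A.5.5 Proof of Lemma 6

Let the given family have values $v+\theta$, and put $t_j=R2^{-j}$ for $j\in[L]$. The label $\xi=(a,j,\omega)$ has independent coordinates. Here $a$ is uniform in $[A]$, $j$ is uniform in $[L]$, and $\omega$ equals $-1,0,1$ with probabilities $1/4,1/2,1/4$.

In the state $T_\xi$, action $a$ is the source $S_{\omega t_j}$ and every other action is the source $S_0$. Its value is $V(T_\xi)=v+t_j\mathbf 1\{\omega=1\}$. Define

$$
g(\xi)=\frac{4\,(2|\omega|-1)}{t_j}.
$$

Then $\mathbf E_\pi g=0$, $\mathbf E_\pi[g\,V(T_\xi)]=1$ and $|g|\le4\cdot2^L/R$. The family built in Lemma 5 is therefore calibrated and has range $2^{-L}R/20$. It remains to bound $\mathbf E_\pi G^2$.

Fix a strategy for a single state. Let $Z^a$ denote $Z_0$ evaluated on the part of the history below action $a$. Write $\mathbf E_0$ for expectation when all actions are $S_0$. Given $(a,j)$, the likelihoods of the other actions do not depend on $\omega$. Lemma 11 thus gives

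$$
\big|\mathbf E_\pi[g\mid\eta,a,j]\big|\le Ct_j^{-1}\min\{1,t_j^2Z^a\}.
$$

By Jensen's inequality,

$$
\mathbf E_\pi G^2\le\frac C{AL}\sum_{a,j}t_j^{-2}\max_\omega\mathbf E_{(a,j,\omega)}\big[\min\{1,t_j^2Z^a\}^2\big]. \tag{8}
$$

We now change each expectation to $\mathbf E_0$. Fix $(a,j)$, and stop the strategy early if $t_j^2Z^a$ exceeds $1$. Since $Z^a$ never decreases, this does not change $\min\{1,t_j^2Z^a\}$. Before the last call of the stopped strategy we have $t_j^2Z^a\le1$, so by (H2) the likelihood ratio of $S_{\omega t_j}$ to $S_0$ is at most $e^2$. After that call it is at most $3e^2$, by (H1). Each expectation in (8) is therefore at most $3e^2$ times the same expectation under $\mathbf E_0$.

For $z\ge0$, splitting the sum at $t_j^2z=1$ gives two geometric series, and

$$
\sum_jt_j^{-2}\min\{1,t_j^2z\}^2\le3z .
$$

Apply (H3) to each action, conditioning on the randomness of the others. This gives $\sum_a\mathbf E_0Z^a\le\mathbf E_0\tau/K$. Finally, $\mathbf E_0\tau\le2\,\mathbf E_\pi\tau$ because $\Pr(\omega=0)=1/2$. Together these yield

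$$
\mathbf E_\pi G^2\le\frac{C\,\mathbf E_\pi\tau}{ALK},
$$

and Lemma 5 finishes the proof. ∎

#### A.5.6 Proof of Lemma 7

Let $\Lambda_i=dP_i/dP_0$, and let $Z^i$ be $Z_0$ evaluated on the history of source $i$. By (H2),

$$
\mathrm{TV}(P_0,P_i)=\mathbf E_0(1-\Lambda_i)_+\le\mathbf E_0\min\big\{1,\ t\sqrt{Z^i}+t^2Z^i\big\}\le2t\sqrt{\mathbf E_0Z^i}.
$$

Applying (H3) to each source, conditionally on the randomness of the others, gives $\sum_i\mathbf E_0Z^i\le N/K$. Square the display and sum over $i$. ∎

#### A.5.7 A second-difference bound

**Lemma 11.** *In a $(K,R)$-hard family, let $x-t$, $x$ and $x+t$ lie in $[-R,R]$, and let $\theta$ be any one of these three points. Then on every possible history,*

$$
\frac{|\lambda_{x+t}+\lambda_{x-t}-2\lambda_x|}{\lambda_{x+t}+\lambda_{x-t}+2\lambda_x}\le C\min\{1,t^2Z_\theta\}.
$$

*If the parameter is $x+\omega t$, where $\omega=-1,0,1$ has prior probabilities $1/4,1/2,1/4$, then the left side is the absolute value of the posterior mean of $2|\omega|-1$.*

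**Proof.** The second statement is Bayes' rule. The left side is at most $1$, so assume $t^2Z_\theta\le1$. Each of the three points $y$ satisfies $|y-\theta|\le2|t|$. By (H2) and Taylor's theorem for the exponential,

$$
\big|\lambda_y/\lambda_\theta-1-(y-\theta)M_\theta\big|\le Ct^2Z_\theta .
$$

Divide the numerator and the denominator by $\lambda_\theta$. The terms affine in $y$ cancel in the numerator, and the denominator is at least $1$. ∎
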